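# A Short Proof of a Corrected Convergence Rate for the Eigenvalue-Regularized Integrated Covariance Matrix Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lam and Feng (2018) state that their integrated covariance matrix estimator NERIVE approaches an ideal estimator at the rate $n^{-1/6}$ in relative spectral norm. We show that this statement needs correction, and give a short proof of a corrected one. One of the original assumptions cannot hold for Brownian increments, and the stated rate is false once it is deleted. For $p=O(n)$ assets, we prove the rate $n^{-1/6}\sqrt{\log p}$ in spectral norm and the rate $n^{-1/6}$ in normalized Frobenius norm. Trading can be non-synchronous, and pervasive factors are allowed when $p=O(n^{2/3})$. We assume a small drift, volatility that is not concentrated in time, Brownian increments independent of the volatility and of the data in other partitions, and weakly dependent noise with eight moments and a stable average covariance. The logarithm cannot be removed. With factors, the error of the overall estimator has to be normalized symmetrically, since the original normalization need not converge even in a one-factor model.

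*Key words and phrases.* High frequency data; Microstructure noise; Integrated covariance matrix; Data splitting; Self-normalized martingale.

*JEL classification:* C13, C14, C55, C58.

## 1 Introduction

Intraday prices supply many observations for estimating the covariance of asset returns, but they carry microstructure noise and are recorded at different times for different assets. Two-scale estimators (Zhang et al., 2005; Zhang, 2011) correct the resulting biases, and converge at the rate $n^{-1/6}$ for a fixed number of assets. When the number of assets $p$ grows with the sample size $n$, the eigenvalues need regularization too. Abadir et al. (2014) and Lam (2016) achieve this by taking eigenvectors from one part of the data and estimating the variances along them from another. Liu et al. (2016) and Lam et al. (2017) develop nonlinear shrinkage for intraday returns.

Lam and Feng (2018), hereafter LF, combine data splitting with the two-scale estimator, and call the result NERIVE. Their main result, Theorem 2, compares NERIVE with an ideal estimator that knows the true variances along the same eigenvectors. It states that the relative error is $O_P(n^{-1/6})$ in spectral norm, for each partition of the data and for the whole period. It covers $p/n\to c>0$ without pervasive factors, and $p^{3/2}/n\to c>0$ with them. The only proof we know is theirs, which uses fourteen assumptions and four long lemmas.

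That theorem is true as printed, but only because its Assumption (V3) is never satisfied (Proposition 3). Without (V3) it is false: a model satisfying all the other assumptions has error of order $n^{-1/6}\sqrt{\log p}$. Moreover, the error for the whole period need not tend to zero in a one-factor model (Theorem 4). **We therefore prove a corrected theorem, and not the original statement.**

Theorem 1 gives the sharp rate $n^{-1/6}\sqrt{\log p}$ in both of LF's regimes, and retains $n^{-1/6}$ in normalized Frobenius norm. It dispenses with LF's autoregressive and exponential moment conditions. It uses three conditions that are not on their list: one on the Brownian increments, one on the time profile of factor volatility, and one on the average noise covariance. Section 3 compares the two sets of assumptions. We do not treat LF's extension to jumps.

The proof starts, as in LF, by projecting the data on one eigenvector. The diffusion part, including all effects of non-synchronous trading, is then a Gaussian quadratic form with a banded covariance matrix. The drift is handled by the Cauchy–Schwarz inequality. Apart from a bias term, everything involving the noise forms a single sum, which we control by the exponential supermartingale of Bercu and Touati (2008). The few inequalities needed are proved in the text.

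The closest earlier bound is that of Fan et al. (2012). They obtain the entrywise rate $n^{-1/6}\sqrt{\log p}$ for the two-scale estimator with bounded coefficients and independent Gaussian or sub-Gaussian noise. For synchronous data of that kind with a well-conditioned covariance matrix, their inequality and a union bound would give our spectral rate. The argument below also covers dependent noise with eight moments, and projections that mix the trading times of all $p$ assets.

Section 2 defines the estimator. Section 3 states the assumptions, the corrected theorem and the counterexamples. Section 4 concludes, and Section 5 contains the proofs.

## 2 Framework and Methodology

The log-prices of $p$ assets on $[0,1]$ are

$$
\mathbf X_t=\mathbf X_0+\mathbf B_t+\mathbf M_t,\qquad \mathbf B_t=\int_0^t\boldsymbol\mu_u\,du,\qquad \mathbf M_t=\int_0^t\boldsymbol\sigma_u\,d\mathbf W_u,
$$

where $\mathbf W$ is a standard $p$-dimensional Brownian motion and $\boldsymbol\mu,\boldsymbol\sigma$ are adapted and càdlàg. Put $\boldsymbol\Sigma(t,t')=\int_t^{t'}\boldsymbol\sigma_u\boldsymbol\sigma_u^{\mathrm T}du$. For a fixed $L\ge2$, points $0=\tau_0<\dots<\tau_L=1$ define the partitions $(\tau_{j-1},\tau_j]$, and we write $\boldsymbol\Sigma_j=\boldsymbol\Sigma(\tau_{j-1},\tau_j)$.

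The all-refresh time $v_s$ is the first time by which every asset has traded since $v_{s-1}$. The previous-tick time $t_s^k\in(v_{s-1},v_s]$ is the last trading time of asset $k$ up to $v_s$. Let $\mathbf X(s)$ have $k$th component $X^{(k)}_{t_s^k}$, and define $\mathbf B(s)$ and $\mathbf M(s)$ likewise. The observations are

$$
\mathbf Y(s)=\mathbf X(s)+\boldsymbol\epsilon(s),
$$

where $\boldsymbol\epsilon(s)$ is the microstructure noise. When working in partition $j$, we label by $s=0,\dots,N$ the all-refresh times whose previous-tick times all lie in that partition. Here $N$ may depend on $j$.

### 2.1 Two-Scale Covariance Estimator

Write $\nabla_m\mathbf Y(s)=\mathbf Y(s)-\mathbf Y(s-m)$. The two-scale estimator for partition $j$ is

$$
\widetilde{\boldsymbol\Sigma}_j=\frac1K\sum_{s=K}^N\nabla_K\mathbf Y(s)\nabla_K\mathbf Y(s)^{\mathrm T}-w\sum_{s=1}^N\nabla_1\mathbf Y(s)\nabla_1\mathbf Y(s)^{\mathrm T},\qquad w=\frac{N-K+1}{KN}.
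\tag{2.1}
$$

**Remark 1.** This $w$ is the usual weight, and the one LF use in proving their Lemma 4. Their display (2.3), read literally, subtracts $K-1$ once more in the numerator, which would leave a noise bias of order one. We regard this as a misprint.

### 2.2 The Regularized and Ideal Estimators

Let $\mathbf P_{-j}=(\mathbf p_{1j},\dots,\mathbf p_{pj})$ be an orthogonal matrix of eigenvectors of $\sum_{\ell\ne j}\widetilde{\boldsymbol\Sigma}_\ell$. NERIVE and the ideal estimator for partition $j$ are

$$
\widehat{\boldsymbol\Sigma}_j=\mathbf P_{-j}\,\mathrm{diag}(\mathbf P_{-j}^{\mathrm T}\widetilde{\boldsymbol\Sigma}_j\mathbf P_{-j})\,\mathbf P_{-j}^{\mathrm T},\qquad
\boldsymbol\Sigma_{\mathrm I,j}=\mathbf P_{-j}\,\mathrm{diag}(\mathbf P_{-j}^{\mathrm T}\boldsymbol\Sigma_j\mathbf P_{-j})\,\mathbf P_{-j}^{\mathrm T}.
$$

For the whole period they are $\widehat{\boldsymbol\Sigma}=\sum_j\widehat{\boldsymbol\Sigma}_j$ and $\boldsymbol\Sigma_{\mathrm I}=\sum_j\boldsymbol\Sigma_{\mathrm I,j}$. We study the relative errors

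$$
\mathbf R_j=\widehat{\boldsymbol\Sigma}_j\boldsymbol\Sigma_{\mathrm I,j}^{-1}-\mathbf I_p,\qquad
\mathbf R=\widehat{\boldsymbol\Sigma}\boldsymbol\Sigma_{\mathrm I}^{-1}-\mathbf I_p,\qquad
\mathbf R_{\mathrm{sym}}=\boldsymbol\Sigma_{\mathrm I}^{-1/2}\widehat{\boldsymbol\Sigma}\boldsymbol\Sigma_{\mathrm I}^{-1/2}-\mathbf I_p.
$$

The last two are similar matrices, so they have the same eigenvalues. Theorem 2 of LF states that $\max_j\|\mathbf R_j\|$ and $\|\mathbf R\|$ are $O_P(n^{-1/6})$.

## 3 Asymptotic Theory

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semi-definite order. The constant $C$ does not depend on $n$, $p$ or any index, and may change from line to line.

Let $\mathcal G_j$ be a $\sigma$-algebra for which $\mathbf P_{-j}$, the observation times and the path of $\boldsymbol\sigma$ are measurable. It plays the role of LF's information outside partition $j$. The following assumptions are made for each $j$, with all expectations and distributions **conditional on $\mathcal G_j$**. Labels containing a digit, such as (V1), always refer to LF.

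*Assumption on the drift:*

**(D)** For $m\in\{1,K\}$ and $m\le s\le N$, $\ \mathbb E\max_i|\mathbf p_{ij}^{\mathrm T}\nabla_m\mathbf B(s)|^4\le Cn^{-4/3}$.

*Assumptions on the volatility and the Brownian motion:*

**(Va)** The increments of $\mathbf W$ within partition $j$ are independent of $\mathcal G_j$.

**(Vb)** $\lambda_{\min}(\boldsymbol\Sigma_j)\ge1/C$, and $\boldsymbol\Sigma(t,t')\preceq Cn^{-1/3}\boldsymbol\Sigma_j$ for every subinterval of partition $j$ with $t'-t\le n^{-1/3}$.

**(Vc)** $\|\mathrm{var}(\mathbf M_{v_s}-\mathbf M(s))\|\le Cn^{-1/3}$ for $0\le s\le N$.

*Assumptions on the microstructure noise:*

**(Ea)** $\mathbb E\boldsymbol\epsilon(s)=\mathbf 0$, and $\mathbb E(\mathbf u^{\mathrm T}\boldsymbol\epsilon(s))^8\le C$ for all unit vectors $\mathbf u$.

**(Eb)** The maximal correlation between $\boldsymbol\epsilon(s)$ and $(\boldsymbol\epsilon(0),\dots,\boldsymbol\epsilon(s-1))$ is at most $C/n$. The joint law of $\{\mathbf X(s)\}_{s=0}^N$ and $\{\boldsymbol\epsilon(s)\}_{s=0}^N$ is within $o_P(1)$, in total variation, of the product of their laws.

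**(Ec)** Let $\boldsymbol\Omega_{\rm first}$, $\boldsymbol\Omega_{\rm last}$ and $\boldsymbol\Omega_{\rm all}$ be the averages of $\mathrm{var}(\boldsymbol\epsilon(s))$ over the first $K$, the last $K$, and all values of $s$. Then

$$
\max_i|\mathbf p_{ij}^{\mathrm T}(2\boldsymbol\Omega_{\rm all}-\boldsymbol\Omega_{\rm first}-\boldsymbol\Omega_{\rm last})\mathbf p_{ij}|=O_P(n^{-1/6}).
$$

*Other assumptions:*

**(A)** $3\le p\le Cn$, $K\asymp n^{2/3}$ and $N\asymp n$. Consecutive points among $\tau_{j-1},v_0,\dots,v_N,\tau_j$ are at most $C/n$ apart.

Since the proof is conditional on $\mathcal G_j$, it is enough that for each $\varepsilon>0$ these bounds hold, with $C=C(\varepsilon)$, on a $\mathcal G_j$-measurable event of probability at least $1-\varepsilon$.

Assumption (A) follows from LF's (A1) and covers both of their regimes. Assumption (D) holds if $\|\boldsymbol\mu_t\|\le C$, and it also follows from their (D1) and (A3). There the drift over $m$ steps is $\mathbf{AZ}$, where $\mathbf Z$ is a coordinate vector or has independent standardized components with bounded eighth moments. Without factors, $\|\mathbf A\|\le C\sqrt m/n$, and so

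$$
\sum_i\mathbb E|\mathbf p_{ij}^{\mathrm T}\mathbf{AZ}|^4\le Cp\|\mathbf A\|^4\le Cn^{-5/3}.
$$

With factors or a non-random drift, $\mathbf A$ has boundedly many non-zero columns, $\|\mathbf A\|\le C\sqrt{pm}/n$ and $p\le Cn^{2/3}$. Hence $\mathbb E\|\mathbf{AZ}\|^4\le Cn^{-4/3}$. In both cases the matrices for the intervals between ticks in LF's (7.1) have Frobenius norms summing to $O(\sqrt p/n)$. The $L^4$ norm of $\|\mathbf B_{v_s}-\mathbf B(s)\|$ is therefore $O(n^{-1/2})$, which is small enough.

For the volatility, note that $\mathbf M_{v_s}-\mathbf M(s)=\int\mathbf D_t\boldsymbol\sigma_td\mathbf W_t$ over an interval of length $O(1/n)$, where $\mathbf D_t$ is diagonal with entries 0 or 1. Hence, given (Va), both (Vb) and (Vc) hold if

$$
\lambda_{\min}(\boldsymbol\Sigma_j)\ge1/C,\qquad \boldsymbol\sigma_t\boldsymbol\sigma_t^{\mathrm T}\preceq C\boldsymbol\Sigma_j,\qquad \|\boldsymbol\sigma_t\|^2\le Cn^{2/3}
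$$

throughout the partition. This allows eigenvalues of order $p$ when $p=O(n^{2/3})$. Assumption (Vc) also follows from the bounds between ticks in LF's (A4). Without factors, (Vb) follows from their (V1) for single steps.

Assumption (Ea) follows from LF's (E1) and (E2) by the Marcinkiewicz–Zygmund inequality. Assumption (Eb) follows from their (E3), which bounds the $\varphi$-mixing coefficients in both directions by $C/n$. Indeed, the total variation coefficient and the maximal correlation of two $\sigma$-algebras satisfy

$$
\beta(\mathcal A,\mathcal B)\le\varphi(\mathcal A,\mathcal B),\qquad \rho(\mathcal A,\mathcal B)\le2\{\varphi(\mathcal A,\mathcal B)\varphi(\mathcal B,\mathcal A)\}^{1/2}.
$$

The second inequality is due to Peligrad (1983); see (1.11) and (1.13) in Bradley (2005).

Three conditions go beyond LF's list.

1. Their (V1) requires normalized Brownian increments to keep mean zero, unit variance and independent components given the outside information. Assumption (Va) requires them to keep their Gaussian law. The drift within the partition may still depend on them.
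2. With factors, the second half of (Vb) is not among their assumptions, although they use a bound of this form in their (7.12).
3. Assumption (Ec) replaces a law of large numbers that they invoke for the term $J_{13}$ in their Lemma 4. It holds, for instance, if the noise covariance is constant within each partition.

We need no counterpart of their (D2), (D3), (V2), (V3), (A2), (A5), or the recursion in (A4).

**Theorem 1.** *Let Assumptions (D), (Va) to (Vc), (Ea) to (Ec) and (A) hold. As $n\to\infty$, each matrix $\mathbf E\in\{\mathbf R_1,\dots,\mathbf R_L,\mathbf R_{\mathrm{sym}}\}$ satisfies*

$$
\|\mathbf E\|=O_P\big(n^{-1/6}\sqrt{\log p}\big),\qquad p^{-1/2}\|\mathbf E\|_F=O_P(n^{-1/6}).
$$

*If in addition $\max_j\|\boldsymbol\Sigma_j\|=O_P(1)$, as is the case without pervasive factors, both bounds hold for $\mathbf E=\mathbf R$.*

The eigenvalues of $\boldsymbol\Sigma_{\mathrm I,j}$ lie between the extreme eigenvalues of $\boldsymbol\Sigma_j$. The regularization that motivates NERIVE is therefore an immediate consequence.

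**Corollary 2.** *Under the assumptions of Theorem 1, let $\delta=\max_j\|\mathbf R_j\|=o_P(1)$. With probability tending to one, all the $\widehat{\boldsymbol\Sigma}_j$ and $\widehat{\boldsymbol\Sigma}$ are positive definite, and the eigenvalues of $\widehat{\boldsymbol\Sigma}_j$ lie in $[(1-\delta)\lambda_{\min}(\boldsymbol\Sigma_j),(1+\delta)\lambda_{\max}(\boldsymbol\Sigma_j)]$.*

### 3.1 Necessity of the Corrections

Let $G=\mathbf p_{ij}^{\mathrm T}(\mathbf M_{v_s}-\mathbf M_{v_{s-K}})$ and $a=\mathbf p_{ij}^{\mathrm T}\boldsymbol\Sigma(v_{s-K},v_s)\mathbf p_{ij}$. LF's Assumption (V3) requires in particular that

$$
\mathbb E\big[\exp\{(G^2-a)^2/D^2\}\mid\mathcal A\big]<\infty.
\tag{3.1}
$$

Here $\mathcal A$ is generated by the information outside partition $j$, the information up to $v_{s-K}$, and $\boldsymbol\sigma$. The variable $D$ is finite and $\mathcal A$-measurable, and the observation times are taken as given.

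**Proposition 3.** *Suppose, as in LF's (V1) and (A1), that $\boldsymbol\sigma$ and the observation times are independent of the other driving processes, and that $\boldsymbol\Sigma(v_{s-K},v_s)$ is positive definite. Then (3.1) fails for $j=L$.*

*Proof of Proposition 3.* No partition follows the last one, so $\mathcal A$ contains only the past and $\boldsymbol\sigma$. Given $\mathcal A$, the variable $G$ is thus $\mathcal N(0,a)$ with $a>0$. But $\int\exp\{c(z^2-1)^2-z^2/2\}\,dz=\infty$ for every $c>0$. $\square$

The hypotheses of LF's Theorem 2 are thus inconsistent. The next result shows that deleting (V3) does not rescue its conclusion. In both models, $L=2$, $\tau_1=1/2$, $K\asymp n^{2/3}$, and all assets are observed at the times $s/(2n)$, $s=1,\dots,2n$. Put $\mathbf f=p^{-1/2}(1,\dots,1)^{\mathrm T}$.

**Theorem 4.** *(i) Let $n^{2/3}/C\le p\le Cn$. In the first partition let $\boldsymbol\mu_t=\mathbf f$ and $\boldsymbol\sigma_t=\sqrt2\,\mathbf I_p$, and let the noise be i.i.d. $\mathcal N(\mathbf 0,\omega\mathbf I_p)$ and independent of $\mathbf W$, with $\omega\ge0$ fixed. In the second partition use the same specification with drift, volatility and noise multiplied by $\sqrt\kappa$, where $\kappa\in\{1,2\}$. Then, for some $c_0>0$,*

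$$
\mathbb P\big(\|\mathbf R_1\|\ge c_0n^{-1/6}\sqrt{\log p}\big)\to1.
$$

*For at least one of the two values of $\kappa$, $\|\mathbf R\|=\|\mathbf R_{\mathrm{sym}}\|$ is not $o_P(n^{-1/6}\sqrt{\log p})$.*

*(ii) Let $p\asymp n^{2/3}$ and $\boldsymbol\sigma_t\boldsymbol\sigma_t^{\mathrm T}=2(\mathbf I_p+p\,\mathbf{ff}^{\mathrm T})$, with no drift and no noise. For every $\varepsilon>0$ there is $c_0>0$ such that $\liminf_n\mathbb P(\|\mathbf R\|\ge c_0)\ge1-\varepsilon$.*

Both models satisfy the assumptions of Theorem 1, with $\mathcal G_j$ generated by the observed returns in the other partition.

When $p^{3/2}/n\to c>0$, the models in (i) also satisfy every assumption of LF except (V3). The drift is non-random, a case that their theorem includes. Its matrix over $m\in\{1,K\}$ steps has $\|\mathbf A\|\asymp m/n=O(\sqrt{pm}/n)$, as (D1) requires. Also $\|\boldsymbol\Sigma(v_{s-m},v_s)\|\asymp m/n\asymp\|\mathbf A\|^2/(v_s-v_{s-m})$, as (V1) requires. Their (V2) holds with zero autoregressive coefficient and zero error. The remaining assumptions are immediate for a non-random drift, independent Gaussian noise and synchronous trading.

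**Remark 2.** The two parts of Theorem 4 correspond to two steps in LF's proof. Their lemmas pass from an $O_P$ bound for each direction to the same bound for the maximum over $p$ directions. Their final step treats $\|\boldsymbol\Sigma_{\mathrm I,j}\boldsymbol\Sigma_{\mathrm I}^{-1}\|$ as bounded, which does not follow from $\boldsymbol\Sigma_{\mathrm I,j}\preceq\boldsymbol\Sigma_{\mathrm I}$.

**Remark 3.** For equally spaced times and $K\asymp n^{2/3}$, the literal scaling in LF's (V1) forces $\|\boldsymbol\Sigma_j\|=O_P(1/K)$ without factors and $O_P(p/K)$ with them. The former contradicts their lower bound on the eigenvalues, and the latter excludes eigenvalues of order $p$. We follow the scaling described in their text and used in their (7.12), under which the largest eigenvalue has order 1 and $p$ respectively. The model in (ii) has a pervasive factor in this sense.

## 4 Conclusion

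Under the assumptions of Section 3, NERIVE tracks its ideal counterpart at the rate $n^{-1/6}$ on average over directions, and at the rate $n^{-1/6}\sqrt{\log p}$ in the worst direction. The logarithm is unavoidable, and so is a change of normalization for the whole period when there are pervasive factors. Neither correction affects asymptotic positive definiteness or the control of extreme eigenvalues. We have not addressed jumps, or models in which the other partitions carry information about the Brownian increments of the current one.

## 5 Proof of Theorems

Fix $j$, take $n$ large, and let $\mathbb E$ denote expectation given $\mathcal G_j$. Put

$$
\mathbf u_i=\mathbf p_{ij}/(\mathbf p_{ij}^{\mathrm T}\boldsymbol\Sigma_j\mathbf p_{ij})^{1/2},
$$

so that $\mathbf u_i^{\mathrm T}\boldsymbol\Sigma_j\mathbf u_i=1$ and, by (Vb), $\|\mathbf u_i\|\le C$. Let $x_i,g_i,b_i,e_i$ be the scalar sequences obtained by applying $\mathbf u_i^{\mathrm T}$ to $\mathbf X(s),\mathbf M(s),\mathbf B(s),\boldsymbol\epsilon(s)$. We drop $i$ when working with one direction. For a sequence $y=(y_0,\dots,y_N)$, define

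$$
Q_m(y)=\frac1K\sum_{s=m}^N(\nabla_my_s)^2,\qquad Q(y)=Q_K(y)-Kw\,Q_1(y),
$$

and note that $0\le Kw\le1$. By (2.1),

$$
\mathbf R_j=\mathbf P_{-j}\,\mathrm{diag}\big(Q(x_i+e_i)-1\big)_{i\le p}\,\mathbf P_{-j}^{\mathrm T}.
\tag{5.1}
$$

To obtain both bounds of Theorem 1 together, we use the norm

$$
|z|_*=(\log p)^{-1/2}\max_i|z_i|+\Big(p^{-1}\sum_iz_i^2\Big)^{1/2}\le2\max_i|z_i|,\qquad z\in\mathbb R^p.
$$

The hypothesis of the first lemma is the standard one for self-normalized processes (de la Peña et al., 2004).

**Lemma 1.** *Let $S_i$ and $V_i\ge0$ be random variables with $\max_iV_i=O_P(1)$, and suppose that $\mathbb E\exp(\theta S_i-\theta^2V_i/2)\le1$ for all $i\le p$ and $|\theta|\le\sqrt{\log p}$. Then $|S|_*=O_P(1)$.*

*Proof of Lemma 1.* For $0<\theta\le\sqrt{\log p}$, put $Z_i=\exp(-\theta^2V_i/2)\{\exp(\theta S_i)+\exp(-\theta S_i)\}$. Then $\sum_iZ_i=O_P(p)$ by Markov's inequality, and

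$$
|S_i|\le\theta V_i/2+\theta^{-1}\log(1+Z_i).
$$

Taking $\theta=\sqrt{\log p}$ gives $\max_i|S_i|=O_P(\sqrt{\log p})$. Taking $\theta=1$ and using $\log^2(1+z)\le z$ gives $p^{-1}\sum_iS_i^2=O_P(1)$. $\square$

**Lemma 2.** *Under (D), (Va) to (Vc) and (A):*

*(a) $\mathbb EQ(g_i)=1+O(n^{-1/3})$ uniformly in $i$, and $|(Q(g_i)-1)_i|_*=O_P(n^{-1/6})$;*

*(b) $\max_i|Q(x_i)-Q(g_i)|=O_P(n^{-1/6})$;*

*(c) $J:=\max_{i,s}\max_{m\in\{1,K\}}|\nabla_mx_{is}|=O_P(1)$.*

*Proof of Lemma 2.* Let $\zeta_s=\mathbf u^{\mathrm T}(\mathbf M_{v_s}-\mathbf M_{v_{s-1}})$ and $\eta_s=\mathbf u^{\mathrm T}(\mathbf M_{v_s}-\mathbf M(s))$, so that

$$
\nabla_mg_s=\zeta_{s-m+1}+\dots+\zeta_s-\eta_s+\eta_{s-m}.
$$

By (Va), $\eta_0$ and the pairs $(\zeta_s,\eta_s)$, $1\le s\le N$, are independent, centered and Gaussian, being Wiener integrals over disjoint intervals. Put $a_s=\mathbb E\zeta_s^2$, $\alpha_s=\mathbb E(\eta_s^2-2\eta_s\zeta_s)$ and $\beta_s=\mathbb E\eta_s^2$. By (Vb), (Vc) and (A), each $\alpha_s$, each $\beta_s$, and each sum of at most $K$ consecutive $a_s$ is $O(n^{-1/3})$. Also $\sum_{s=1}^Na_s=1+O(n^{-1/3})$. Thus, for $m\in\{1,K\}$,

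$$
\mathbb E(\nabla_mg_s)^2=\sum_{r=s-m+1}^sa_r+\alpha_s+\beta_{s-m}\le Cn^{-1/3}.
\tag{5.2}
$$

Summing over $s$,

$$
\mathbb EQ(g)=\frac1K\sum_{s=K}^N\sum_{r=s-K+1}^sa_r-w\sum_{r=1}^Na_r+\sum_{s=1}^N\Big(\frac{1_{\{s\ge K\}}}K-w\Big)\alpha_s+\sum_{s=0}^{N-1}\Big(\frac{1_{\{s\le N-K\}}}K-w\Big)\beta_s.
$$

The double sum counts each $a_r$ at most $K$ times, and exactly $K$ times if $K\le r\le N-K+1$. So the first term is $1+O(n^{-1/3})$. The second is $O(1/K)$. In each of the last two sums, the absolute values of the coefficients add up to $2(K-1)w\le2$. Hence $\mathbb EQ(g)=1+O(n^{-1/3})$.

Next, $Q_m(g)$ is the squared length of the Gaussian vector $(K^{-1/2}\nabla_mg_s)_s$. By (5.2), its covariance matrix has entries of size at most $C/n$, and they vanish more than $K$ places from the diagonal. Its eigenvalues $\gamma_k$ therefore satisfy

$$
\sum_k\gamma_k\le C,\qquad\max_k\gamma_k\le Cn^{-1/3},\qquad\sum_k\gamma_k^2\le Cn^{-1/3}.
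$$

Now $S=n^{1/6}\{Q_m(g)-\mathbb EQ_m(g)\}$ has the law of $n^{1/6}\sum_k\gamma_k(z_k^2-1)$ with independent standard normal $z_k$. As in Laurent and Massart (2000), we use

$$
\log\mathbb E\exp\{t(z_k^2-1)\}=-t-\tfrac12\log(1-2t)\le2t^2,\qquad|t|\le1/4.
$$

It gives $\mathbb E\exp(\theta S)\le\exp(C\theta^2)$ for $|\theta|\le\sqrt{\log p}$. Lemma 1, with constant $V_i$, yields

$$
|(Q_m(g_i)-\mathbb EQ_m(g_i))_i|_*=O_P(n^{-1/6}).
$$

This proves (a), and also shows that $\max_iQ_m(g_i)=O_P(1)$.

By (D), $\mathbb E\max_iQ_m(b_i)\le Cn\cdot n^{-2/3}/K\le Cn^{-1/3}$. Part (b) now follows from

$$
|Q_m(x)-Q_m(g)|\le Q_m(b)+2\{Q_m(b)Q_m(g)\}^{1/2}.
$$

Finally, (5.2) gives $\sum_{i,s}\mathbb E(\nabla_mg_{is})^{12}\le Cpn\cdot n^{-2}\le C$, and (D) gives $\sum_s\mathbb E\max_i(\nabla_mb_{is})^4\le C$. These imply (c). $\square$

**Lemma 3.** *Under the assumptions of Theorem 1, $|(Q(x_i+e_i)-Q(x_i))_i|_*=O_P(n^{-1/6})$.*

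*Proof of Lemma 3.* By (Eb), replacing the conditional joint law of the sampled prices and the noise by the product of their laws changes any probability by $o(1)$. So we may assume that they are independent given $\mathcal G_j$. Let $\mathbb E_{s-1}$ denote expectation given $\mathcal G_j$, all the sampled prices, and $\boldsymbol\epsilon(0),\dots,\boldsymbol\epsilon(s-1)$.

Put $\omega_s=\mathbb Ee_s^2\le C$. Expanding the squares gives

$$
Q(x+e)-Q(x)=\sum_{s=0}^Nd_s\omega_s+\frac1K\sum_{s=0}^N\xi_s,\qquad \xi_s=h_se_s+Kd_s(e_s^2-\omega_s),
\tag{5.3}
$$

where

$$
\begin{aligned}
d_s&=K^{-1}(1_{\{s\ge K\}}+1_{\{s\le N-K\}})-w(1_{\{s\ge1\}}+1_{\{s\le N-1\}}),\\
h_s&=2(\nabla_Kx_s-\nabla_Kx_{s+K}-e_{s-K})-2Kw(\nabla_1x_s-\nabla_1x_{s+1}-e_{s-1}).
\end{aligned}
$$

A term of $h_s$ is omitted if it involves an index outside $\{0,\dots,N\}$. Note that $|Kd_s|\le2$, and that $h_s$ is known under $\mathbb E_{s-1}$.

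Since $K^{-1}-w=(K-1)/(KN)$, the first sum in (5.3) equals

$$
\mathbf u^{\mathrm T}(2\boldsymbol\Omega_{\rm all}-\boldsymbol\Omega_{\rm first}-\boldsymbol\Omega_{\rm last})\mathbf u+O(1/K).
$$

By (Ec), it is $O_P(n^{-1/6})$ uniformly in $i$. As $\sqrt n/K\asymp n^{-1/6}$, it remains to prove that $|(\sum_s\xi_{is})_i|_*=O_P(\sqrt n)$.

For all real $z$,

$$
\exp(z-z^2/2)\le1+z+z^2/2,
$$

because the derivative of $\log(1+z+z^2/2)-z+z^2/2$ is $z(2+z+z^2)/(2+2z+z^2)$, which has the sign of $z$. Hence, for real $t$,

$$
\mathbb E_{s-1}\exp(t\xi_s-t^2\xi_s^2/2)\le\exp(t\,\mathbb E_{s-1}\xi_s+t^2\,\mathbb E_{s-1}\xi_s^2/2).
$$

Iterating this with $t=\theta/\sqrt n$, as in Lemma B.1 of Bercu and Touati (2008), shows that $\mathbb E\exp(\theta S_i-\theta^2V_i/2)\le1$ for all $\theta$, where

$$
S_i=n^{-1/2}\sum_s(\xi_{is}-\mathbb E_{s-1}\xi_{is}),\qquad V_i=n^{-1}\sum_s(\xi_{is}^2+\mathbb E_{s-1}\xi_{is}^2).
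$$

By Lemma 1, it is enough to show that

$$
\max_iV_i=O_P(1),\qquad\max_i\Big|\sum_s\mathbb E_{s-1}\xi_{is}\Big|=O_P(\sqrt n).
\tag{5.4}
$$

For $k\in\{1,2,4\}$, let $r_{isk}=\mathbb E_{s-1}e_{is}^k-\mathbb Ee_{is}^k$. The maximal correlation bound in (Eb) and the moment bound in (Ea) give $\mathbb Er_{isk}^2\le Cn^{-2}$. Define

$$
U=\sum_{i,s,k}r_{isk}^2+\sum_i\Big\{\frac1n\sum_s(e_{is}^4-\mathbb E_{s-1}e_{is}^4)\Big\}^2.
$$

The terms inside the braces are martingale differences with bounded variances. Hence $\mathbb EU\le Cp/n\le C$, and $U=O_P(1)$. For every $i$,

$$
\frac1n\sum_s\mathbb E_{s-1}e_{is}^4\le C(1+\sqrt U),\qquad\frac1n\sum_se_{is}^4\le C(1+\sqrt U),\qquad\frac1n\sum_sh_{is}^4\le C(1+J^4+\sqrt U).
$$

Since $\xi_s^2\le C(1+h_s^4+e_s^4)$ and $J=O_P(1)$, the first part of (5.4) follows. For the second, $\mathbb E_{s-1}\xi_{is}=h_{is}r_{is1}+Kd_sr_{is2}$. The Cauchy–Schwarz inequality gives

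$$
\max_i\Big|\sum_s\mathbb E_{s-1}\xi_{is}\Big|\le\max_i\Big\{U\sum_s(h_{is}^2+4)\Big\}^{1/2}=O_P(\sqrt n).\qquad\square
$$

*Proof of Theorem 1.* By (5.1), Lemmas 2 and 3 and the triangle inequality,

$$
(\log p)^{-1/2}\|\mathbf R_j\|+p^{-1/2}\|\mathbf R_j\|_F=|(Q(x_i+e_i)-1)_i|_*=O_P(n^{-1/6}).
$$

The matrices $\mathbf R_j$ and $\boldsymbol\Sigma_{\mathrm I,j}$ commute. With $\mathbf T_j=\boldsymbol\Sigma_{\mathrm I}^{-1/2}\boldsymbol\Sigma_{\mathrm I,j}^{1/2}$, we therefore have

$$
\mathbf R_{\mathrm{sym}}=\sum_{j=1}^L\mathbf T_j\mathbf R_j\mathbf T_j^{\mathrm T},\qquad\mathbf R=\sum_{j=1}^L\mathbf R_j\boldsymbol\Sigma_{\mathrm I,j}\boldsymbol\Sigma_{\mathrm I}^{-1}.
$$

Here $\|\mathbf T_j\|\le1$ because $\boldsymbol\Sigma_{\mathrm I,j}\preceq\boldsymbol\Sigma_{\mathrm I}$, and $\|\boldsymbol\Sigma_{\mathrm I,j}\boldsymbol\Sigma_{\mathrm I}^{-1}\|\le C\|\boldsymbol\Sigma_j\|$ by (Vb). Since $L$ is fixed, the bounds carry over in both norms. $\square$

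The rest of this section concerns only the counterexamples.

*Proof of Theorem 4.* Here $N=n-1$. For a random walk $g$ with $\mathcal N(0,1/n)$ steps, $Q(g)$ is a quadratic form in the standardized steps. The $(k,l)$ entry of its matrix is

$$
\frac1{nK}\#\{s:K\le s\le N,\ s-K<k,l\le s\}-\frac wn1_{\{k=l\}}.
$$

All entries are at most $1/n$ in absolute value, and they vanish for $|k-l|\ge K$. They are at least $1/(2n)$ when $K\le k\le N-K+1$ and $0<|k-l|\le K/2$. Together with Lemma 2(a), this shows that the eigenvalues $\lambda_k$ of the matrix satisfy

$$
\max_k|\lambda_k|\le Cn^{-1/3},\qquad\nu^2:=\sum_k\lambda_k^2\asymp n^{-1/3},\qquad\sum_k\lambda_k=1+O(n^{-1/3}).
$$

The Berry–Esseen theorem states that the distribution function of a sum of independent centered variables with total variance one is uniformly within an absolute constant times the sum of their third absolute moments of the normal distribution function $\Phi$. Hence

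$$
\sup_t\Big|\mathbb P\Big(Q(g)-\sum_k\lambda_k\le\sqrt2\,\nu t\Big)-\Phi(t)\Big|\le C\max_k|\lambda_k|/\nu\le Cn^{-1/6}.
\tag{5.5}
$$

*Part (i).* Given $\mathcal G_1$, the sequences $g_1,\dots,g_p$ are independent random walks of this kind. Choose $t_n$ with $1-\Phi(t_n)=n^{-1/7}$, so that $t_n\asymp\sqrt{\log p}$. By (5.5), each $Q(g_i)$ exceeds $\sum_k\lambda_k+\sqrt2\nu t_n$ with probability at least $n^{-1/7}/2$. The probability that none does is at most $\exp(-pn^{-1/7}/2)\to0$.

Let $i^*$ maximize $Q(g_i)$. By Lemma 2(b), the drift changes $Q(g_{i^*})$ by $O_P(n^{-1/6})$. Given $\mathcal G_1$ and the sampled prices, $i^*$ is fixed and $e_{i^*}$ is i.i.d. $\mathcal N(0,\omega)$. In (5.3) for this direction, the first sum vanishes because $\sum_sd_s=0$. The $\xi_s$ are martingale differences with variances at most $C(1+J^2)$. So the noise also contributes $O_P(n^{-1/6})$. By (5.1), with probability tending to one,

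$$
\|\mathbf R_1\|\ge\nu t_n\ge c_0n^{-1/6}\sqrt{\log p}.
$$

Now build the models with $\kappa=1$ and $\kappa=2$ from the same Brownian motion and noise. Let $\mathbf F_j=\widehat{\boldsymbol\Sigma}_j-\boldsymbol\Sigma_{\mathrm I,j}$ in the first model. Passing to the second doubles $\widetilde{\boldsymbol\Sigma}_2$ and changes no eigenvector. The two overall errors are thus $\mathbf R^{(1)}=(\mathbf F_1+\mathbf F_2)/2$ and $\mathbf R^{(2)}=(\mathbf F_1+2\mathbf F_2)/3$. Since $\mathbf R_1=\mathbf F_1=4\mathbf R^{(1)}-3\mathbf R^{(2)}$, they cannot both be $o_P(n^{-1/6}\sqrt{\log p})$.

*Part (ii).* Work in an orthonormal basis whose first vector is $\mathbf f$, and put $\boldsymbol\Sigma=\mathbf I_p+p\,\mathbf{ff}^{\mathrm T}$. Diagonalizing the quadratic form gives

$$
\widetilde{\boldsymbol\Sigma}_j=\boldsymbol\Sigma^{1/2}\mathbf S_j\boldsymbol\Sigma^{1/2},\qquad\mathbf S_j=\sum_k\lambda_k\mathbf z_{jk}\mathbf z_{jk}^{\mathrm T},
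$$

with independent $\mathcal N(\mathbf 0,\mathbf I_p)$ vectors $\mathbf z_{jk}$. Each entry of $\mathbf S_j-\mathbf I_p$ has second moment $O(\nu^2)$, and $\mathrm{tr}\,\boldsymbol\Sigma=2p$. Hence $\mathbf H_j=(\widetilde{\boldsymbol\Sigma}_j-\boldsymbol\Sigma)/p$ satisfies $\|\mathbf H_j\|\le\|\mathbf H_j\|_F=O_P(\nu)$.

Let $\mathbf q_j$ be the leading unit eigenvector of $\widetilde{\boldsymbol\Sigma}_j$, with $\mathbf q_j^{\mathrm T}\mathbf f\ge0$. It is also the leading eigenvector of $\mathbf{ff}^{\mathrm T}+\mathbf H_j$, with eigenvalue $\ell_j=1+O_P(\nu)$. With $\boldsymbol\Pi=\mathbf I_p-\mathbf{ff}^{\mathrm T}$, the equation $\ell_j\boldsymbol\Pi\mathbf q_j=\boldsymbol\Pi\mathbf H_j\mathbf q_j$ gives first $\|\boldsymbol\Pi\mathbf q_j\|=O_P(\nu)$, and then

$$
\mathbf q_j=\mathbf f+\boldsymbol\Pi\mathbf H_j\mathbf f+O_P(\nu^2).
$$

Vector remainders are measured in Euclidean norm.

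We test $\mathbf R$ using $\mathbf y=\mathbf q_2-\mathbf q_1$. Given the first coordinates $z_{jk1}$, the $p-1$ off-diagonal entries in the first column of $\mathbf S_2-\mathbf S_1$ are independent centered normal variables. Their common variance is $\sum_k\lambda_k^2(z_{1k1}^2+z_{2k1}^2)$, which is $2\nu^2(1+o_P(1))$ because $\max_k|\lambda_k|/\nu\to0$. The corresponding entries of $\mathbf H_2-\mathbf H_1$ are $\sqrt{1+p}/p$ times these. Therefore

$$
\|\mathbf y\|^2=2\nu^2(1+o_P(1)).
$$

The matrix $\boldsymbol\Sigma_{\mathrm I,1}$ has the eigenvectors of $\widetilde{\boldsymbol\Sigma}_2$, and its eigenvalue along such a vector $\mathbf q$ is $1+p(\mathbf q^{\mathrm T}\mathbf f)^2$. As $p\nu^2\to\infty$, this is $p(1+O_P(\nu^2))$ for $\mathbf q_2$, and at most $1+p\|\boldsymbol\Pi\mathbf q_2\|^2=O_P(p\nu^2)$ for all the others. The same holds for $\boldsymbol\Sigma_{\mathrm I,2}$ and $\mathbf q_1$. Since $\mathbf q_2^{\mathrm T}\mathbf y=-\mathbf q_1^{\mathrm T}\mathbf y=\|\mathbf y\|^2/2$,

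$$
\boldsymbol\Sigma_{\mathrm I,1}\mathbf y=\tfrac12p\|\mathbf y\|^2\mathbf f+O_P(p\nu^3),\qquad\boldsymbol\Sigma_{\mathrm I,2}\mathbf y=-\tfrac12p\|\mathbf y\|^2\mathbf f+O_P(p\nu^3).
\tag{5.6}
$$

The leading terms cancel in the sum, so $\|\boldsymbol\Sigma_{\mathrm I}\mathbf y\|=O_P(p\nu^3)$.

On the other hand, $\mathbf q_2$ is an eigenvector of $\mathbf R_1$ with eigenvalue

$$
p\,\mathbf q_2^{\mathrm T}\mathbf H_1\mathbf q_2/(\mathbf q_2^{\mathrm T}\boldsymbol\Sigma\mathbf q_2)=\mathbf f^{\mathrm T}\mathbf H_1\mathbf f+O_P(\nu^2).
$$

Theorem 1 gives $\|\mathbf R_1\|=o_P(1)$, so $\mathbf R_1\mathbf f=(\mathbf f^{\mathrm T}\mathbf H_1\mathbf f)\mathbf f+o_P(\nu)$. The same argument applies to $\mathbf R_2$. By (5.6),

$$
\mathbf R\boldsymbol\Sigma_{\mathrm I}\mathbf y=\mathbf R_1\boldsymbol\Sigma_{\mathrm I,1}\mathbf y+\mathbf R_2\boldsymbol\Sigma_{\mathrm I,2}\mathbf y=2p\nu^3\{Z_n\mathbf f+o_P(1)\},\qquad Z_n=\frac{\mathbf f^{\mathrm T}(\mathbf H_1-\mathbf H_2)\mathbf f}{2\nu}.
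$$

By (5.5) and the independence of the two partitions, $Z_n$ converges in distribution to $\mathcal N(0,1)$. Hence

$$
\|\mathbf R\|\ge\frac{\|\mathbf R\boldsymbol\Sigma_{\mathrm I}\mathbf y\|}{\|\boldsymbol\Sigma_{\mathrm I}\mathbf y\|}=\frac{2|Z_n|+o_P(1)}{\|\boldsymbol\Sigma_{\mathrm I}\mathbf y\|/(p\nu^3)}.
$$

The denominator is $O_P(1)$ and the limit of the numerator has no atom at zero, which proves (ii). $\square$
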